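# REPLICATING A SEQUENTIAL ORDERING PROBLEM (WITH A CLASSIFICATION OF THE GROWTH OF THE INTEGRALITY GAP)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an instance of the sequential ordering problem, including a cost for performing the same task twice in a row, and sequence $\rho$ copies of it on one machine. This paper determines how the additive gap between the optimum and the linear programming bounds of Ascheuer, Escudero, Grötschel, and Stoer can grow with $\rho$. Either the gap is bounded or, up to factors depending on the instance, it is one of $\sqrt\rho$, $\log\rho$, $\log\rho/\log\log\rho$, $\log\log\rho$, $\log^*\rho$, $\log^{**}\rho$, and so on through the finite levels of the inverse Ackermann hierarchy. Each of these orders occurs already for totally ordered tasks and symmetric costs in $\{1,2\}$. For rational costs, boundedness and each fixed order can be recognized in polynomial time.

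**Key words.** sequential ordering problem, precedence constraints, high multiplicity, integrality gap, inverse Ackermann hierarchy, vector addition systems

**AMS subject classifications.** 90C10, 90C35, 90B35

## 1. Introduction and problem definition

The sequential ordering problem (SOP) asks for a cheapest Hamiltonian path that respects given precedences. Ascheuer, Escudero, Grötschel, and Stoer [2] compute lower bounds for it from two linear relaxations. Two of their test cases, P4 and P9, consist of 2 and 14 copies of one instance with seven tasks. Such replication is the usual situation in manufacturing, where a product is made in lots. We ask how the error of the lower bound behaves as the lot grows.

Let $V=\{1,\dots,n\}$ be a set of tasks and let $P=(V,R)$ be an acyclic precedence digraph, numbered so that $(i,j)\in R$ implies $i<j$. We call the elements of $R$ *relations* and put $m:=|R|$. Let $c_{ij}\in\mathbb R$ be given for all $i,j\in V$, including $i=j$.

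The *lot of size $\rho$* is the following SOP instance. Its nodes are the pairs $(i,a)$ with $i\in V$ and $1\le a\le\rho$. Node $(i,a)$ must precede $(j,a)$ whenever $(i,j)\in R$, and the arc from $(i,a)$ to $(j,b)$ costs $c_{ij}$. Let $\lambda^*(\rho)$ be its optimal value, let $\lambda_{LP}(\rho)$ be the value of either relaxation of [2] (see § 2), and set

$$\operatorname{gap}(\rho):=\lambda^*(\rho)-\lambda_{LP}(\rho).$$

The pair $(P,c)$ is fixed, and constants in asymptotic notation may depend on it.

Write $f^{(j)}$ for the $j$-fold iterate of $f$. For $k\ge1$ define

$$E_1(j):=2^j,\qquad E_{k+1}(j):=E_k^{(j)}(1),\qquad \ell_k(y):=\min\{j\ge 0\mid E_k(j)\ge y\}.$$

Then $\ell_{k+1}(y)$ is the number of applications of $\ell_k$ needed to bring $y$ down to at most 1. Thus $\ell_1=\lceil\log_2\rceil$, $\ell_2=\log^*$, and $\ell_3=\log^{**}$.

**THEOREM 1.1.** *For every $(P,c)$, either $\operatorname{gap}(\rho)$ is bounded or $\operatorname{gap}(\rho)=\Theta(f(\rho))$, where $f(\rho)$ is one of*

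$$\sqrt\rho,\qquad \log\rho,\qquad \frac{\log\rho}{\log\log\rho},\qquad \log\log\rho,\qquad \ell_k(\rho)\quad(k\ge2). \tag{1.2}$$

*In the last case $k\le n$.*

**THEOREM 1.3.** *Every function in (1.2) occurs for a total order $P$ and a symmetric matrix $c$ with entries in $\{1,2\}$. One can take $n=3,\,4,\,7,\,5$, and $2k+2$, respectively.*

**THEOREM 1.4.** *For rational $c$, one can decide in polynomial time whether the gap is bounded. For each fixed $f$ in (1.2), one can decide in polynomial time whether it is $\Theta(f)$.*

The mechanism is as follows. The relaxations charge, up to a constant, only for the changeovers of an optimal assignment. To use only these changeovers for a long time, the machine needs a stock of unfinished products. This stock has to be built up from zero and cleared at the end. The gap measures the number of expensive changeovers that this requires.

For $R=\emptyset$ we obtain a path version of the many-visits traveling salesman problem; see [3] and [5] for algorithms, and Grigoriev and van de Klundert [6] for the effect of scaling all multiplicities. The gap is then bounded, since each cycle of an optimal assignment can be repeated $\rho$ times. The square root in (1.2) reflects a trade-off like that of the economic order quantity [7], and the logarithm comes from geometrically growing batches, as in lot streaming [12]. We know of no earlier study of the gap under replication with precedences.

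The closest methods come from vector addition systems with states, that is, finite automata acting on nonnegative counters. Mayr and Meyer [11] showed that such systems can generate Ackermannian values. Linear and polynomial growth were analyzed in [1], [4], [10], and [13]. Kučera, Leroux, and Velan [9] locate the growth in the Grzegorczyk hierarchy, in polynomial time for each fixed level. We borrow several ideas from this work: linear potentials [4], Leroux's iteration schemes [10] (the case $k=1$ of Definition 3.2), and the treatment of large counters as unlimited [1], [9].

Our problem requires more in two respects. The Grzegorczyk classes are closed under composition, so they do not separate the inverses of $\log$, $\log/\log\log$, and $\log\log$. Moreover, each task must be performed exactly $\rho$ times, so large stocks have to be produced in linearly many steps and then removed exactly. No theorem of these papers is used below.

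Section 2 reduces the gap to a counting problem for words, and § 3 states the conditions that determine its order. Upper bounds are proved in § 4 and lower bounds in § 5. The recognition algorithms appear in § 6 and the examples in § 7.

## 2. The LP bound and a word model

Let $\nu:=n\rho$, and let $A$ be the set of arcs that occur in feasible paths of the lot. It contains all arcs between different copies. As in [2], $A(W)$ denotes the arcs inside a node set $W$, and $(p:W)$ and $(W:p)$ denote the arcs from $p$ into $W$ and from $W$ to $p$.

Both relaxations minimize cost over the vectors $x\in\mathbb R^A_+$ with $x(A)=\nu-1$ and all in- and out-degrees at most 1, subject to the *subtour elimination constraints* $x(A(W))\le|W|-1$ for nonempty proper subsets $W$. Model (2.5) of [2] adds the *precedence forcing constraints*

$$x((p':W))+x(A(W))+x((W:p))\le|W| \tag{2.1}$$

whenever $p$ must precede $p'$ and $W\ne\emptyset$ contains neither node. Model (2.4) of [2] instead adds nonnegative variables $y_{pp'}$ for all ordered pairs of distinct nodes. They satisfy $x\le y$, $y_{pp'}+y_{p'p}=1$, and $y_{pp'}+y_{p'p''}+y_{p''p}\le2$, and $y_{pp'}=1$ if $p$ must precede $p'$.

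Let $\alpha:=\min_\sigma\sum_i c_{i\sigma(i)}$, where $\sigma$ ranges over all permutations of $V$. The *tight digraph* $G$ consists of the arcs $(i,\sigma(i))$ of all optimal permutations, loops included. By strict complementarity there are $u,v\in\mathbb R^V$ with $\sum_i(u_i+v_i)=\alpha$ such that $\bar c_{ij}:=c_{ij}-u_i-v_j$ is zero on $G$ and positive elsewhere.

**LEMMA 2.2.** *For either relaxation, and for both together, $\lambda_{LP}(\rho)=\rho\alpha+O(1)$.*

*Proof.* The out-degrees of a feasible $x$ fall short of 1 by a total of exactly 1, and so do the in-degrees. Its cost is therefore at least $\rho\alpha-\max u_i-\max v_j$.

For the converse, let $\rho\ge20$, let $\delta:=20/\rho$, and let $\sigma$ be optimal. Put $\hat x=0$ inside each copy, and for $a\ne b$ put

$$\hat x_{(i,a),(j,b)}:=\frac{(1-\delta)[\sigma(i)=j]+\delta/n}{\rho-1}.$$

All degrees of $\hat x$ equal 1, its entries are at most $1/(\rho-1)$, and its cost is $\rho\alpha+O(1)$.

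For a node set $S$, let $\kappa(S)=|S|-\hat x(A(S))$ be the weight leaving $S$. It equals the weight leaving the complement. Let $s:=\min(|S|,\nu-|S|)$. If $s=1$ then $\kappa(S)=1$, and if $s\le\rho/3$ then $\kappa(S)\ge 2s/3$. If $s>\rho/3$ then

$$\kappa(S)\ge s\Big(\frac\nu2-n\Big)\frac{\delta}{n(\rho-1)}\ge2.$$

Hence $\kappa(S)\ge1$ for $s\ge1$, which gives the subtour elimination constraints, and $\kappa(S)\ge2$ for $s\ge3$.

With $S=W\cup\{p,p'\}$, the left side of (2.1) equals

$$|W|+2-\kappa(S)-\hat x((p:W))-\hat x((W:p')).$$

If $S$ misses at least three nodes, then $\kappa(S)\ge2$. If it misses one or two, then $\kappa(S)\ge1$ and each of the last two weights is at least $1/2$. If it misses none, both weights equal 1. So (2.1) holds.

Finally, let $y=1/2$ between different copies, and let $y$ encode the order $1,\dots,n$ inside each copy. This satisfies all constraints involving $y$. Thus $(1-1/\nu)\hat x$ is feasible. □

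For a word $w$ over $V$, let $z_i(w)$ count the letter $i$, and let $V(w)$ be the set of letters that occur. The *effect* of $w$ on $e=(i,j)\in R$ is $\Delta_e(w):=z_i(w)-z_j(w)$. The *stock* of $e$ after a prefix is the effect of that prefix on $e$. The *dip* of $w$ on $e$ is the maximum of $-\Delta_e$ over all prefixes, including the empty one.

A word is *feasible* if no stock becomes negative. It is a *schedule* if, in addition, every letter occurs $\rho$ times. The schedules are exactly the task sequences of feasible paths: given a schedule, assign the $a$th occurrence of each letter to copy $a$.

A *run* of a word is a maximal block of consecutive letters that forms a walk in $G$. Let $\beta(\rho)$ be the least number of runs in a schedule. The cost of a schedule is $\rho\alpha+O(1)$ plus its $\bar c$-cost. By Lemma 2.2 there are constants $C_1,C_2>0$ with

$$C_1\beta(\rho)-O(1)\le\operatorname{gap}(\rho)\le C_2\beta(\rho)+O(1). \tag{2.3}$$

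It remains to determine the order of $\beta$.

## 3. Conditions on the tight digraph

A *closed walk* is a nonempty word that is a walk in $G$ and whose last letter has an arc of $G$ to its first. It is a *cycle* if its letters are distinct. A *plan* is a finite sequence of closed walks, called its *members*. We identify a plan with the concatenation of its members. Its *size* is the number of members and its *length* is the number of letters. It lies *in* $U\subseteq V$ if all its letters do.

If the first letter of a closed walk $W'$ occurs in a closed walk $W$, we can *insert* $W'$ directly before that occurrence and obtain a closed walk.

Since $G$ is a union of cycle covers, no arc joins two of its strong components. We call these simply *components*. A relation is *internal* if its ends lie in one component and *external* otherwise. Let $\Gamma$ be the set of external relations.

Choose $q$ optimal permutations that together cover $G$. By Euler's theorem, each component $K$ has a closed walk $\tau_K$ that uses every arc in $K$ and visits each node of $K$ exactly $q$ times. It has effect zero on all internal relations, and $\sum_K\Delta(\tau_K)=0$.

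Let $X\subseteq Y\subseteq R$. A word is *neutral outside* $Y$ if its effect is zero on $R\setminus Y$. It *leads from $X$ to $Y$* if it is neutral outside $Y$ and has positive effect on every relation in $Y\setminus X$. One should think of $X$ as the stocks that are already plentiful.

Let $N$ be the largest set to which some plan leads from $\emptyset$. It exists because plans can be concatenated. Fix a plan $B_0$ leading from $\emptyset$ to $N$. We call the relations outside $N$ *rigid*. Appending many copies of $B_0$ shows that

$$\text{a plan with nonnegative effect outside $N$ is neutral outside $N$.} \tag{3.1}$$

**DEFINITION 3.2.** We write $X\Rightarrow_1Y$ in $U$ if some plan in $U$ leads from $X$ to $Y$ and each of its members is neutral outside $Y$.

We write $X\Rightarrow_{k+1}Y$ in $U$ if there are sets $X=X_0\subseteq\dots\subseteq X_r=Y$, $r\ge0$, and closed walks $W_1,\dots,W_r$ in $U$, each neutral outside $Y$, such that $X_{i-1}\Rightarrow_kX_i$ in $V(W_i)$ for all $i$.

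Induction on $k$ gives the following monotonicity, for all $S\subseteq R$ and $U'\supseteq U$:

$$X\Rightarrow_kY\text{ in }U\quad\text{implies}\quad X\cup S\Rightarrow_kY\cup S\text{ in }U'. \tag{3.3}$$

A *ladder* consists of sets $\emptyset=X_0\subseteq\dots\subseteq X_r$ with $\Gamma\subseteq X_r$ and plans $B_1,\dots,B_r$, where $B_i$ lies in a single component and leads from $X_{i-1}$ to $X_i$. We consider the following conditions.

- $(\mathrm C_k)$: $\emptyset\Rightarrow_kY$ in $V$ for some $Y\supseteq\Gamma$.
- $(\mathrm L_1)$: There is a ladder.
- $(\mathrm L_2)$: There is a ladder in which every member of every plan is neutral outside $N$.
- $(\mathrm L_3)$: There is a ladder in which every plan has size 1.

Let $\omega_K$ be obtained from $\tau_K$ by inserting all members of $B_0$ that lie in $K$. Its effect is positive on the internal relations of $K$ that belong to $N$, and zero on all other internal relations. Also $\sum_K\Delta(\omega_K)=\Delta(B_0)$. If $\Gamma\subseteq N$, the walks $\omega_K$ therefore witness $\emptyset\Rightarrow_1N$. Conversely, $\emptyset\Rightarrow_1Y$ implies $Y\subseteq N$. Hence

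$$(\mathrm C_1)\text{ holds if and only if }\Gamma\subseteq N. \tag{3.4}$$

The *reverse instance* is obtained by transposing $c$ and reversing $R$. Reading words backwards shows that it has the same function $\beta$. A condition holds *in both directions* if it holds for the instance and for its reverse.

TABLE 1. *Bounds on $\beta(\rho)$.*

| Condition | If it holds in both directions | Otherwise |
|---|---|---|
| $(\mathrm C_1)$ | $O(\log\rho)$ | $\Omega(\sqrt\rho)$ |
| $(\mathrm L_1)$ | $O(\log\rho/\log\log\rho)$ | $\Omega(\log\rho)$ |
| $(\mathrm L_2)$ | $O(\log\log\rho)$ | $\Omega(\log\rho/\log\log\rho)$ |
| $(\mathrm C_2)$ | $O(\ell_2(\rho))$ | $\Omega(\log\log\rho)$ |
| $(\mathrm C_k)$, $k\ge3$ | $O(\ell_k(\rho))$ | $\Omega(\ell_{k-1}(\rho))$ |

**THEOREM 3.5.** *We always have $\beta(\rho)=O(\sqrt\rho)$. The bounds of Table 1 hold, where the upper bounds for $(\mathrm L_1)$ and $(\mathrm L_2)$ also assume $(\mathrm C_1)$ in both directions. Moreover, $(\mathrm C_{n+1})$ implies $(\mathrm L_3)$, and $\beta$ is bounded if $(\mathrm L_3)$ holds in both directions.*

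The proof occupies §§ 4 and 5. To deduce Theorem 1.1, go through $(\mathrm C_1),(\mathrm L_1),(\mathrm L_2),(\mathrm C_2),\dots,(\mathrm C_{n+1})$ in this order. If all hold in both directions, $\beta$ is bounded. Otherwise, the lower bound for the first condition that fails matches the upper bound for the preceding one, or the general bound $O(\sqrt\rho)$. Now apply (2.3).

## 4. Construction of schedules

We first show that it suffices to build up the external stocks quickly, once for the instance and once for its reverse.

**LEMMA 4.1.** *There is an $\varepsilon>0$ such that the following holds for large $\rho$. Let $1\le t\le\varepsilon\rho$ and $y\ge0$ be integers. Suppose that the instance and its reverse each have a plan of length at most $\varepsilon\rho$, with size and all dips at most $t$, whose effect is nonnegative on all relations and at least $y$ on the external ones. Then $\beta(\rho)=O(t+\rho/(y+t))$.*

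*Proof.* Let $B$ be the first plan and let $B'$ be the second one read backwards. Put $s:=t+t_0$ for a constant $t_0$ to be chosen, and set

$$\pi:=1^{ns}\,2^{(n-1)s}\cdots n^{s},\qquad \pi':=1^{s}\,2^{2s}\cdots n^{ns}.$$

Write $\rho-(n+1)s=qp+r$ with $0\le r<q$. The schedule will be

$$(1\,2\cdots n)^r\;\pi\;B\;w\;B'\;\pi'.$$

Decompose the arcs of the closed walks in $B$ and $B'$ into cycles, with $a_\gamma$ copies of the cycle $\gamma$. For $\gamma$ in $K$, take the arcs of $\tau_K$ twice and remove those of $\gamma$. The remaining arcs are balanced and connect $K$, so they form a closed walk $\bar\gamma$.

Let $w$ consist of $a_\gamma$ copies of each $\bar\gamma$ and of $p-2\sum_{\gamma\text{ in }K}a_\gamma$ copies of each $\tau_K$. These numbers are nonnegative when $\varepsilon$ is small and $\rho$ is large. Every letter now occurs exactly $\rho$ times in the whole word.

To order $w$, let all its closed walks in a component start at the same node. If one of the walks $\bar\gamma$ or $\tau_K$ is used $a$ times, give its copies the times $1/a,2/a,\dots,1$. Divide $(0,1]$ into $M$ equal intervals. For each interval in turn, and for each component in turn, write the corresponding copies in order of time. Then $w$ has at most $nM$ runs.

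We have $\Delta(\pi)=-\Delta(\pi')\ge s$ on all relations. Prefixes of $\pi$ have nonnegative effect, and suffixes of $\pi'$ have nonpositive effect. The stock at any point is minus the effect of the remaining suffix. The bounds on the dips therefore give feasibility before and after $w$.

The stock vectors $s^0$ and $s^1$ at the two ends of $w$ are at least $s$ everywhere and at least $s+y$ on $\Gamma$. Consider a point inside a copy with time $\theta$ in component $K$. Only a bounded number of different walks occur in $w$. Hence the internal stocks of $K$ are within $O(1)$ of $(1-\theta)s^0+\theta s^1$, and the external stocks are within $O(1+\rho/M)$ of it. These constants do not depend on $t_0$. The other stocks do not change during this copy.

Thus $w$ is feasible for a large constant $t_0$ and some $M=O(1+\rho/(y+t))$. The rest of the schedule has $O(t)$ runs. □

Empty plans with $y=0$ and $t=\lceil\sqrt\rho\,\rceil$ give $\beta(\rho)=O(\sqrt\rho)$.

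A *start-up of cost $f$* provides, for all large $y$, a plan of length $O(y)$, with size and dips $O(f(y))$, whose effect is nonnegative on $R$ and at least $y$ on $\Gamma$. Let $f$ be 1 or a function in (1.2). If both directions have a start-up of cost $f$, then $\beta=O(f)$; apply Lemma 4.1 with $y$ a small constant fraction of $\rho$.

Our start-ups use two operations on a plan $B=(W_1,\dots,W_j)$.

*Batching.* Put $B^{[a]}:=(W_1^a,\dots,W_j^a)$. This plan has size $j$, effect $a\Delta(B)$, and dips at most $a|B|$. On a relation where every member has effect zero, its dip is at most $|B|$.

*Splicing.* Let $W$ be a closed walk such that $B$ lies in $V(W)$. Insert $W_i$ into the $i$th copy of $W$ in $W^{j+1}$. The result is one closed walk of length $|B|+(j+1)|W|$. Its effects differ from those of $B$ by at most $(j+1)|W|$, and its dips are larger by at most the same amount. Where $W$ has effect zero, the effect is that of $B$ and the dip is larger by at most $|W|$.

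Splicing saves changeovers but consumes stock. The next lemma supplies this stock recursively.

**LEMMA 4.2.** *Let $X=X_0\subseteq\dots\subseteq X_r=Y$ with $r\ge1$, let $C$ be a positive integer, and let $h\ge1$ be a nondecreasing function. Suppose that for every $i$ and every integer $y\ge1$ there is a closed walk of length at most $Cy$ that is neutral outside $Y$ and has*

- *effect at least $y-h(y)$ on $X_i\setminus X_{i-1}$;*
- *dip at most $h(y)$ on $Y\setminus X_{i-1}$ and at most $t$ outside $Y$.*

*Then the following holds for an integer $D$ depending only on $C$ and $r$. Put $g(y):=\lceil r\,h(Dy)\rceil$, and suppose that $g(y)\le y/2$ for all $y>y_*$. Let $j(y)$ be the least $j$ with $g^{(j)}(y)\le y_*$. For each $y>y_*$, the given walks can be combined into a plan of size $r\,j(y)$ and length at most $2Dy$ that is neutral outside $Y$, has effect at least $y$ on $Y\setminus X$, and has dip at most $\max(t,y_*)$ outside $X$.*

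*Proof.* Given $y$, define $y_i:=2y+C\sum_{l>i}y_l$ for $i=r,\dots,1$. Choose $D$ so that $C\sum_iy_i\le Dy$. Let $S(y)$ be the plan whose $i$th member is the given walk for $i$ and $y_i$.

Consider $e\in X_i\setminus X_{i-1}$. The first $i$ members together have dip at most $g(y)$ on $e$ and effect at least $y_i-g(y)$. The later members contain at most $y_i-2y$ letters. So, for $y>y_*$, the plan $S(y)$ has dip at most $g(y)$ and effect at least $y$ on $Y\setminus X$.

Now concatenate $S(g^{(l)}(y))$ for $l=j(y)-1,\dots,0$. On $Y\setminus X$, the first of these plans has dip at most $y_*$, and the dip of each later one is covered by the effect of its predecessor. Outside $Y$, every member has effect zero and dip at most $t$. The lengths are bounded by a geometric series. □

**LEMMA 4.3.** *Suppose $X\Rightarrow_kY$ in $U$. For every $y\ge1$ there is a plan in $U$ of length $O(y)$ and size $O(1+\ell_k(y))$ that is neutral outside $Y$, has effect at least $y$ on $Y\setminus X$, and has dip $O(1)$ outside $X$.*

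*Proof.* We may assume $X\neq Y$. For $k=1$, let $B$ be the plan of Definition 3.2. Repeatedly append $B^{[a]}$ with $a=1+\lfloor s/|B|\rfloor$, where $s$ is the sum of the earlier values of $a$. Before this step, the effect on $Y\setminus X$ is at least $s$. The dip there is thus at most $a|B|-s\le|B|$, and outside $Y$ it is also at most $|B|$. Each step multiplies $s$ by at least $1+1/|B|$ and raises it to at most $2s+1$. We stop as soon as $s\ge y$.

For $k+1$, take the plan that the induction hypothesis gives for $X_{i-1}\Rightarrow_kX_i$ and splice it into $W_i$. Since $W_i$ is neutral outside $Y$, Lemma 4.2 applies with $h(y)=O(1+\ell_k(y))$, $t=O(1)$, and $y_*=O(1)$.

As $\ell_k(2y)\le\ell_k(y)+1$, we have $g(y)=O(1+\ell_k(y))$. Hence $g(g(y))\le\ell_k(y)$ for large $y$, and $j(y)=O(1+\ell_{k+1}(y))$. For $y\le y_*$ we use the plan of a fixed larger value. □

In particular, $(\mathrm C_k)$ gives a start-up of cost $\ell_k$.

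**LEMMA 4.4.** *Assume $(\mathrm C_1)$. Then $(\mathrm L_1)$ gives a start-up of cost $\log y/\log\log y$, and $(\mathrm L_2)$ gives one of cost $\log\log y$.*

*Proof.* By (3.1) and induction, all sets of the ladder lie in $N$. By (3.4), the walks $\tau_K$ and $\omega_K$ are neutral outside $N$. We append the $\omega_K$ as further steps, so that the ladder ends at $N$.

Let $B_i$ lie in $K$, and let $1\le a\le y$. Splice the plan consisting of $\lceil y/a\rceil$ copies of $B_i^{[a]}$ into $\tau_K$. The resulting closed walk has length $O(y)$ and is neutral outside $N$. Its effect on $X_i\setminus X_{i-1}$ is at least $y-O(y/a)$, and its dip on $N\setminus X_{i-1}$ is $O(a+y/a)$. Its dip outside $N$ is $O(a)$, and is $O(1)$ under $(\mathrm L_2)$.

Under $(\mathrm L_2)$, choose $a=\lceil\sqrt y\,\rceil$. Lemma 4.2 applies with $g(y)=O(\sqrt y)$ and constant $t$ and $y_*$. It gives $j(y)=O(\log\log y)$.

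Under $(\mathrm L_1)$, let $y_0$ be the large stock to be reached. Put $a_0:=\lceil\sqrt{\log y_0}\,\rceil$ and choose $a=\min(y,a_0)$. Then $t=O(a_0)$ and $g(y)\le C'(a_0+y/a_0)$, with $C'$ independent of $y_0$. We may take $y_*=4C'a_0$. For $y\ge a_0^2$ we have $g(y)\le2C'y/a_0$, and for $y\le a_0^2$ we have $g(y)\le y_*$. Thus $j(y_0)=O(\log y_0/\log a_0)$, and all dips are $O(a_0)$. □

**LEMMA 4.5.** *$(\mathrm C_{n+1})$ implies $(\mathrm L_3)$, and $(\mathrm L_3)$ gives a start-up of cost 1.*

*Proof.* We show by induction on $|U|$ that if $X\Rightarrow_kY$ in $U$ and $k>|U|$, then a succession of single closed walks leads from $X$ to $Y$. If $U=\emptyset$ then $X=Y$. Otherwise $k\ge2$, and we consider the walks $W_i$ of Definition 3.2.

If every $V(W_i)$ is a proper subset of $U$, the induction hypothesis applies to each step. If $V(W_i)=U$ for some $i$, take the plan of Lemma 4.3 for $X\Rightarrow_kY$ with $y>|W_i|$. Insert all its members into one copy of $W_i$. The resulting closed walk leads from $X$ to $Y$.

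Finally, let $W_1,\dots,W_r$ be the closed walks of a ladder as in $(\mathrm L_3)$. Put $y_i:=y+\sum_{l>i}y_l|W_l|$. Then $(W_1^{y_1},\dots,W_r^{y_r})$ has size $r$, length $O(y)$, and bounded dips. It is neutral outside $X_r$ and has effect at least $y$ on $X_r$. □

## 5. Lower bounds

We may assume $m\ge1$, since otherwise all conditions hold. By symmetry, we may also assume that the failing condition fails for the instance itself.

Fix a schedule with $b$ runs, and let $(i,j)\in\Gamma$. Some run contains at least $\rho/b$ letters $i$, and it contains no $j$. Therefore

$$\text{every external relation reaches a stock of at least }\rho/b. \tag{5.1}$$

**LEMMA 5.2.** *Let $X\subseteq R$, and let $\mathcal W$ be a set of closed walks of length at most $T$. Suppose that every plan with members in $\mathcal W$ and nonnegative effect outside $X$ is neutral outside $X$. Then there are weights $1\le\mu_e\le m!\,T^m$, $e\notin X$, such that $\sum_{e\notin X}\mu_e\Delta_e(W)\le0$ for all $W\in\mathcal W$.*

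*Proof.* By Farkas' lemma, these finitely many inequalities have a solution with $\mu\ge1$. Take a vertex of the solution set and apply Cramer's rule. □

**LEMMA 5.3.** *The lower bounds for $(\mathrm C_1)$, $(\mathrm L_1)$, and $(\mathrm L_2)$ in Table 1 hold.*

*Proof.* Deleting cycles reduces any walk to at most $n$ letters. By (3.1), Lemma 5.2 applies with $X=N$ to the set of all cycles. A run, or an initial part of one, thus raises the weighted sum of the rigid stocks by $O(1)$. So all rigid stocks are $O(b)$ at all times. If $(\mathrm C_1)$ fails, some external relation is rigid, and (5.1) gives $\rho/b=O(b)$.

Suppose that $(\mathrm L_1)$ fails. Start with $X=\emptyset$, and enlarge $X$ as long as a plan in a single component leads to a larger set. The final set $X$ misses an external relation. Lemma 5.2 applies to $X$ and the cycles of any one component. Hence, if the stocks outside $X$ are at most $y$ when a run starts, they remain $O(y+1)$ during it. By (5.1), $\rho/b\le2^{O(b)}$.

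Suppose that $(\mathrm L_2)$ fails. Construct $X$ in the same way, using only plans whose members are neutral outside $N$. Label each position of the schedule by its letter and by the rigid stocks just before it. The number $T$ of possible labels is $(b+1)^{O(1)}$.

Within an initial part of a run, repeatedly take two nearest positions with equal labels, and delete the letters from the first up to but excluding the second. The other labels do not change. Each deleted piece is a closed walk of length at most $T$ that is neutral outside $N$, and at most $T$ letters remain. Apply Lemma 5.2 to $X$ and all such closed walks in the component of the run. It follows that a run raises a bound $y$ on the stocks outside $X$ to at most $(b+1)^{O(1)}(y+1)$. Thus $\rho/b\le(b+1)^{O(b)}$. □

The remaining bounds rest on a converse of Lemma 4.3: a walk that produces a very large stock contains a witness for $\Rightarrow_k$. We now allow nonzero initial stocks, and we call the largest stock of a relation along a word its *peak*. Put $E_0(y):=y^2$.

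**LEMMA 5.4.** *For every $k\ge1$ there is an iterate $F_k$ of $E_{k-1}$ with the following property. Let $w$ be a walk in $G$, let $X\subseteq R$, and let $y\ge2$ be an integer. Suppose that the stocks outside $X$ start in $\{0,\dots,y\}$ and remain nonnegative along $w$. Then $X\Rightarrow_kY$ in $V(w)$ for some $Y$ such that*

- *every relation outside $X$ with peak greater than $F_k(y)$ belongs to $Y$;*
- *every relation in $Y\setminus X$ has peak greater than $y$.*

*Proof.* We use induction on $k$. For $s\ge2$ put $T(s):=n(s+1)^m$ and

$$H(s):=\begin{cases}m(s+T(s))&\text{if }k=1,\\[2pt] F_{k-1}^{(2mT(s)+1)}(s)&\text{if }k\ge2.\end{cases}$$

A fixed iterate of $E_{k-1}$ dominates $H$. For $k=1$ this is clear. For $k\ge2$ it follows from $E_{k-2}^{(j)}(s)\le E_{k-1}^{(2)}(s+j)$, since $T$ is a polynomial. Let $F_k$ be an iterate of $E_{k-1}$ that dominates $H^{(m+1)}$.

There are at most $m$ peaks. So one of the intervals $(s,H(s)]$ with $s=H^{(i)}(y)$, $0\le i\le m$, contains no peak of a relation outside $X$. Fix this $s$, write $T=T(s)$, and let

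$$Y:=X\cup\{e\notin X\mid e\text{ has peak greater than }H(s)\}.$$

Both requirements on peaks hold, and all stocks outside $Y$ stay in $\{0,\dots,s\}$. It remains to prove $X\Rightarrow_kY$.

Label each position of $w$ by its letter and by the stocks outside $Y$ just before it. There are at most $T$ labels. We split any prefix of $w$ as follows. From the current position, go to the last position of the prefix with the same label. The letters passed over, if any, form one piece. The letter at that last position forms another piece, and we continue behind it. No label is treated twice. Hence the prefix splits into at most $T$ single letters and at most $T$ closed walks that are neutral outside $Y$.

Let $k=1$. For each $e\in Y\setminus X$, split the prefix that ends at the peak of $e$. Its closed walks have total effect greater than $H(s)-(s+T)$ on $e$, and at least $-(s+T)$ on every relation outside $X$. Collect these closed walks for all $e\in Y\setminus X$. Their total effect on each relation in $Y\setminus X$ exceeds $H(s)-m(s+T)=0$. They witness $X\Rightarrow_1Y$.

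Let $k\ge2$, and split $w$ itself. For each $e\in Y\setminus X$ and each piece, record the largest stock of $e$ up to the end of that piece. This gives at most $2mT$ numbers. One of the intervals

$$(\theta,F_{k-1}(\theta)],\qquad \theta=F_{k-1}^{(i)}(s),\quad 0\le i\le2mT,$$

contains none of them. For this interval, $s\le\theta$ and $F_{k-1}(\theta)\le H(s)$. So each $e\in Y\setminus X$ has a piece during which its largest stock so far passes from at most $\theta$ to more than $F_{k-1}(\theta)$. We say that $e$ *crosses* in this piece. Such a piece has more than one letter, so it is a closed walk neutral outside $Y$.

Let $W_1,\dots,W_r$ be the pieces in which some relation crosses, in their order in $w$. Put $X_0:=X$. Suppose that $X\subseteq X_{i-1}\subseteq Y$ and that $X_{i-1}$ contains all relations that cross before $W_i$. Then all stocks outside $X_{i-1}$ are at most $\theta$ when $W_i$ starts.

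The induction hypothesis for $W_i$, $X_{i-1}$, and $\theta$ gives $X_{i-1}\Rightarrow_{k-1}X_i$ in $V(W_i)$, where $X_i$ contains all relations that cross in $W_i$. Every relation in $X_i\setminus X_{i-1}$ has peak greater than $\theta\ge s$, so $X_i\subseteq Y$. In the end $X_r=Y$, as required. □

**LEMMA 5.5.** *If $(\mathrm C_2)$ fails, then $b=\Omega(\log\log\rho)$. If $(\mathrm C_{k+1})$ fails for some $k\ge2$, then $b=\Omega(\ell_k(\rho))$.*

*Proof.* Let $k\ge1$ and suppose that $(\mathrm C_{k+1})$ fails. Start with $X=\emptyset$, and replace $X$ by a larger set $Y$ as long as $X\Rightarrow_kY$ holds in some component. If the final set $X$ contained $\Gamma$, the walks $\tau_K$ would be neutral outside $X$ and would witness $(\mathrm C_{k+1})$. So $X$ misses an external relation.

By Lemma 5.4 and the maximality of $X$, a run raises a bound $y\ge2$ on the stocks outside $X$ to at most $F_k(y)$. Hence (5.1) gives $\rho/b\le F_k^{(b)}(2)$. For $k=1$ this yields $\rho\le2^{2^{O(b)}}$. For $k\ge2$, write $F_k=E_{k-1}^{(M)}$. Since $E_{k-1}(1)=2$ and $E_k(j+1)\ge2E_k(j)$, we obtain

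$$\rho\le b\,E_k(Mb+1)\le E_k(Mb+b+1).\qquad\square$$

This completes the proofs of Theorems 3.5 and 1.1.

## 6. Recognition algorithms

The digraph $G$ can be computed by solving $n^2$ assignment problems. For $U\subseteq V$ and $X\subseteq Z\subseteq R$, call a plan in $U$ *admissible* if its members are neutral outside $Z$ and its effect is nonnegative outside $X$. Let $\Psi(U,X,Z)$ be the largest set to which an admissible plan leads from $X$.

We compute $\Psi$ by the arc deletion method of Kosaraju and Sullivan [8]. The effect of a circulation on $(i,j)$ is the flow through $i$ minus the flow through $j$.

**(6.1) Algorithm for $\Psi(U,X,Z)$.**

1. Let $J$ be the set of arcs of $G$ inside $U$.
2. Consider the cone of nonnegative circulations on $J$ whose total effect is nonnegative outside $X$ and whose restriction to each strong component of $J$ is neutral outside $Z$. By linear programming, find a rational element of this cone with the largest support and the largest set of positive effects outside $X$.
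3. If the support is smaller than $J$, replace $J$ by it and repeat step 2. Otherwise output $X$ together with the relations of positive effect.

The arc counts of every admissible plan stay in the cone. At termination, an integer multiple of the circulation consists of one closed walk in each strong component of $J$ that has an arc. These walks form an admissible plan. So the output is correct, and the running time is polynomial.

For $X=Z$, call the node sets of the final closed walks the *blocks* of $(U,Z)$. Every closed walk in $U$ that is neutral outside $Z$ lies in a block.

*Proof of Theorem 1.4.* By Theorem 3.5, the gap is bounded if and only if $(\mathrm L_3)$ holds in both directions. Each fixed order in (1.2) is characterized by a fixed number of the other conditions. It therefore suffices to test each condition in polynomial time.

We have $N=\Psi(V,\emptyset,R)$. A plan leading from $X$ to $Y$ also leads from $X\cup S$ to $Y\cup S$, so ladders can be built greedily. To test $(\mathrm L_1)$, close $\emptyset$ under the maps $X\mapsto\Psi(K,X,R)$ for all components $K$, and check whether the result contains $\Gamma$. For $(\mathrm L_2)$, use $\Psi(K,X,N)$ instead.

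For $(\mathrm L_3)$, take $Z=R$ and modify step 2. Require a nonnegative effect outside $X$ in each strong component separately, and maximize the set of positive effects in each. The same argument shows that this finds a single closed walk enlarging $X$ whenever one exists.

For $(\mathrm C_k)$, we compute the largest $Y\subseteq Z$ with $X\Rightarrow_kY$ in $U$. We repeat the following replacement until $Z$ is stable.

- If $k=1$, replace $Z$ by $\Psi(U,X,Z)$.
- If $k\ge2$, compute the blocks of $(U,Z)$. Starting from $X$, apply steps $\Rightarrow_{k-1}$ in these blocks, staying inside $Z$, as long as the set grows. The steps are found recursively. Replace $Z$ by the result.

By the definitions and (3.3), every $Y\subseteq Z$ with $X\Rightarrow_kY$ in $U$ remains a subset of $Z$. A stable $Z$ satisfies $X\Rightarrow_kZ$ in $U$. Each level makes polynomially many recursive calls, so the time is polynomial for fixed $k$. □

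## 7. Examples

We now prove Theorem 1.3. In every example, $P$ is the total order $1<\dots<n$. The costs are 1 on the edges of an undirected graph with loops, and 2 elsewhere. Each graph can be covered by disjoint edges, triangles, and loops, so $\alpha=n$.

In this section, runs and $\beta$ refer to that graph. Then $\lambda^*(\rho)=n\rho+\beta(\rho)-2$, and so $\operatorname{gap}(\rho)=\beta(\rho)+O(1)$.

For the lower bounds we find a nondecreasing function $\Phi$, with $\Phi(j)\ge j$, such that

$$z_n(w)\le\Phi(j)\quad\text{for every feasible word $w$ with at most $j$ runs.} \tag{7.1}$$

**The order $\sqrt\rho$.** Take $n=3$, the edge 13, and a loop at 2. During the first $j$ runs we have $z_1-z_3\le j$, so a run of letters 2 has length at most $j$. Thus (7.1) holds with $\Phi(j)=j^2$. The upper bound follows from Lemma 4.1.

**The order $\log\rho$.** Take $n=4$, a triangle on $\{1,3,4\}$, and a loop at 2. Let $\eta_j$ be the value of $z_2$ after $j$ runs. At that point,

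$$z_1\le z_3+z_4+j\le2\eta_j+j.$$

No run contains both 1 and 2, so $\eta_{j+1}\le2\eta_j+j$. Thus (7.1) holds with $\Phi(j)=2^{j+1}$.

For the upper bound, start with the word $1\,2$ and append $(1\,3\,1\,4)^s\,2^{2s}$ for $s=1,2,4,\dots$. Keep only the first $\rho$ occurrences of each letter. This is a schedule, and it has $O(\log\rho)$ runs because 34 is an edge.

**The order $\log\rho/\log\log\rho$.** Take $n=7$, the edges 14, 23, 26, 46, 17, 37, 67, and a loop at 5. Apart from the loop, every edge joins $\{1,3,6\}$ to $\{2,4,7\}$. During the first $j$ runs we therefore have

$$(z_1-z_2)+(z_3-z_4)+(z_6-z_7)\le j,$$

and in particular $0\le z_1-z_2\le j$.

Let $\eta_j$ be the value of $z_5$ after $j$ runs. The letters 6 and 7 cut these runs into at most $j+2\eta_j$ pieces. A piece containing 1 contains no 2, so it has at most $j$ letters 1. Hence $\eta_{j+1}\le j(j+2\eta_j)$, and (7.1) holds with $\Phi(j)=(j+1)^{O(j)}$.

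For the upper bound, let $t:=\lceil\sqrt{\log\rho}\,\rceil$. Start with $(1\,2\,3)^t\,1\,2\,3\,4\,5$ and append

$$\big((1\,4)^t\,6\,(2\,3)^t\,7\big)^s\;5^{ts}\qquad\text{for }s=1,t,t^2,\dots.$$

This word is feasible, and each $s$ contributes two runs. Stop before the first block $(1\,4)^t$ that would make $z_1$ exceed $\rho$. Append the $O(t)$ missing letters $1,2,3,4$ in increasing order, then the missing letters 5, and finally a power of $6\,7$. The schedule has $O(t+\log\rho/\log t)$ runs.

**The remaining orders.** Given an example on $n$ tasks, add the tasks $n+1$ and $n+2$. Give each a loop, and join $n+2$ to all of $1,\dots,n$.

Suppose that the old example satisfies (7.1). In a feasible word of the new example, let $\eta_j$ be the value of $z_{n+1}$ after $j$ runs. Deleting the new letters from the first $j-1$ runs leaves a feasible old word with at most $j+\eta_{j-1}$ runs. A run containing $n+1$ contains no other letter, so $\eta_j\le\Phi(j+\eta_{j-1})$. Since $z_{n+2}\le z_{n+1}$, the new example satisfies (7.1) with

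$$\Phi'(0):=0,\qquad \Phi'(j):=\Phi(j+\Phi'(j-1))\le\Phi(2\Phi'(j-1)+1).$$

If $\Phi(j)=j^2$, then $\Phi'(j)\le2^{2^{O(j)}}$. If $\Phi(j)\le E_k(O(j))$, each step of this recursion is dominated by a fixed iterate of $E_k$, and so $\Phi'(j)\le E_{k+1}(O(j))$.

For the upper bound, suppose that the old example has $\beta\le f$, where $f(\rho)$ is an integer multiple of $\lceil\sqrt\rho\,\rceil$ or of $1+\ell_k(\rho)$. Put $\rho_i:=f^{(i)}(\rho)$ for $i=1,\dots,s$, stopping when $\rho_s$ is below a suitable constant. Then $s=O(\log\log\rho)$ or $s=O(\ell_{k+1}(\rho))$, respectively. Put $\rho_0:=\rho-\sum_{i\ge1}\rho_i$, which is positive for large $\rho$.

For $i=s,\dots,0$, write an optimal old schedule for lot size $\rho_i$, followed by $\rho_i$ letters $n+1$. For $i<s$, join the runs of that old schedule by inserting the letter $n+2$ between them. This takes at most $f(\rho_i)\le\rho_{i+1}$ letters, which the preceding block of letters $n+1$ permits. Finish with the missing letters $n+2$. The result has $O(s)$ runs.

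The construction thus turns the example for $\sqrt\rho$ into one for $\log\log\rho$, and the example for $\ell_k$ into one for $\ell_{k+1}$. Starting from the first two examples, we obtain the sizes stated in Theorem 1.3. □

*Remark 7.2.* The replicated cases of [2] have nonnegative costs and a zero diagonal. Then $\alpha=0$, and the schedule $1^\rho\cdots n^\rho$ shows that the gap is bounded. If negative costs are admitted, a zero diagonal is no restriction. Subtracting $(c_{ii}+c_{jj})/2$ from each $c_{ij}$ changes the gap by $O(1)$.

## 8. Conclusions

On large lots of a fixed instance, the subtour elimination, precedence forcing, and linear ordering constraints improve the assignment bound only by a constant. The remaining additive error is bounded or has one of the orders in (1.2), and closed walks in the digraph of optimal assignments determine which case occurs. The level $k$ of the inverse Ackermann hierarchy is at most $n$, and level $k$ is attained with $2k+2$ tasks.

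We have not estimated the constants, and we do not know whether the quotient of the gap by its order always converges. The recognition algorithm is polynomial for each fixed level. Whether the level itself can be computed in polynomial time remains open.

## REFERENCES

[1] M. AJDARÓW AND A. KUČERA, *Deciding polynomial termination complexity for VASS programs*, in Proc. CONCUR 2021; arXiv:2102.06889.

[2] N. ASCHEUER, L. F. ESCUDERO, M. GRÖTSCHEL, AND M. STOER, *A cutting plane approach to the sequential ordering problem (with applications to job scheduling in manufacturing)*, SIAM J. Optim., 3 (1993), pp. 25–42.

[3] A. BERGER, L. KOZMA, M. MNICH, AND R. VINCZE, *A time- and space-optimal algorithm for the many-visits TSP*, in Proc. SODA 2019; arXiv:1804.06361.

[4] T. BRÁZDIL, K. CHATTERJEE, A. KUČERA, P. NOVOTNÝ, D. VELAN, AND F. ZULEGER, *Efficient algorithms for asymptotic bounds on termination time in VASS*, in Proc. LICS 2018.

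[5] S. S. COSMADAKIS AND C. H. PAPADIMITRIOU, *The traveling salesman problem with many visits to few cities*, SIAM J. Comput., 13 (1984), pp. 99–108.

[6] A. GRIGORIEV AND J. VAN DE KLUNDERT, *On the high multiplicity traveling salesman problem*, Discrete Optim., 3 (2006), pp. 50–62.

[7] F. W. HARRIS, *How many parts to make at once*, Factory, The Magazine of Management, 10 (1913), pp. 135–136, 152.

[8] S. R. KOSARAJU AND G. F. SULLIVAN, *Detecting cycles in dynamic graphs in polynomial time*, in Proc. STOC 1988, pp. 398–406.

[9] A. KUČERA, J. LEROUX, AND D. VELAN, *Efficient analysis of VASS termination complexity*, in Proc. LICS 2020.

[10] J. LEROUX, *Polynomial vector addition systems with states*, in Proc. ICALP 2018.

[11] E. W. MAYR AND A. R. MEYER, *The complexity of the finite containment problem for Petri nets*, J. Assoc. Comput. Mach., 28 (1981), pp. 561–576.

[12] C. N. POTTS AND K. R. BAKER, *Flow shop scheduling with lot streaming*, Oper. Res. Lett., 8 (1989), pp. 297–303.

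[13] F. ZULEGER, *The polynomial complexity of vector addition systems with states*, in Proc. FoSSaCS 2020.
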